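\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\FL}{\mathcal{F}^{1,1}_L}
\newcommand{\Smu}{\mathcal{S}^{1,1}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A short proof of global convergence of the Heavy-ball method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghadimi, Feyzmahdavian and Johansson proved that the Heavy-ball method
converges at rate $\mathcal{O}(1/k)$ in the Ces\`aro sense on smooth convex
functions, and linearly on smooth strongly convex functions. This paper derives
both results directly from the definition of the function classes. The first
follows, with the original constants, from convexity at a single test point. The
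second follows by bounding the objective from above and from below at one point
between consecutive iterates, and it holds for a larger set of parameters. Our
linear bound carries a factor $1+\beta$, where $\beta$ is the momentum
parameter. An example shows that such a factor, although absent from the
original statement, is necessary.
\end{abstract}

\section{Introduction}

The Heavy-ball method goes back to Polyak~\cite{Pol64}, who showed that adding a
multiple of the previous step to a gradient step speeds up local convergence.
Its global behavior is more delicate. With the parameters that are best for
quadratics, the method can fail to converge on a smooth strongly convex function
of one variable~\cite{LRP16}.

The standard global guarantee is due to Ghadimi, Feyzmahdavian and
Johansson~\cite{GFJ14}, and it has two parts. For smooth convex objectives,
their Theorem~1 gives an $\mathcal{O}(1/k)$ bound at the average of the
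iterates. Its proof combines three inequalities, two of them of cocoercivity
type, using a weight that is tuned at the end. For strongly convex objectives,
their Theorem~4 gives linear convergence on a wider set of parameters. Its proof
derives a one-parameter family of three-term recurrences, solves them with a
lemma on coupled sequences, and then sends the parameter to the end of its
range.

A simple energy argument is available for a smaller set of parameters. When the
step-size $\alpha$, the momentum $\beta$ and the smoothness constant $L$ satisfy
$\alpha L<2(1-\beta)$, the objective value plus a multiple of the squared step
decreases. Sun et al.~\cite{Sun19} obtain linear convergence in this way; see
also~\cite{ZK93,DKP18}. That condition covers only part of the range
of~\cite[Theorem~4]{GFJ14}. Energies borrowed from the leapfrog (Verlet)
integrator have been applied to quadratics~\cite{Orv23} and to objectives with a
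regular Hessian~\cite{Liu26,Orv26}.

Sharper results use heavier tools. Larger parameter regions can be certified by
semidefinite programming~\cite{LRP16,TVL18,UBTG23}, and Pasechnyuk-Vilensky and
Tak\'a\v{c}~\cite{PT26} give an exact criterion for linear convergence through
interpolation and frequency-domain certificates. No constant tuning is
accelerated on the strongly convex class~\cite{GTD23}, and Hernanz~\cite{Her26}
determines the best rate for large condition numbers.

Our goal is to prove both parts of the result of~\cite{GFJ14}, on their whole
parameter ranges, with as little machinery as possible. In the convex case we
keep the telescoping quantity of~\cite{GFJ14}, but one test point replaces the
three inequalities and the weight. In the strongly convex case the argument is
different. We evaluate the objective at $(x_k+\beta x_{k-1})/(1+\beta)$ instead
of at the iterate $x_k$, and the two inequalities that define the function class
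then state that an energy decreases. We have not found this observation in
earlier work. No outside result is needed in either proof.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:FL} treats convex
objectives, Section~\ref{sec:Smu} treats strongly convex ones, and
Section~\ref{sec:concl} concludes.

\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and
norm. Given iterates $x_k$, we put $g_k=\nabla f(x_k)$ and
$\overline{x}_T=\frac{1}{T+1}\sum_{k=0}^Tx_k$.

\section{Background}\label{sec:back}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with a
minimizer $x^\star$ and minimum value $f^\star$.

\begin{definition}
Let $L>0$ and $0\le\mu\le L$, and suppose that for all $x,u\in\mathbb{R}^n$,
\begin{equation}\label{eq:def}
f(x)+\ip{\nabla f(x)}{u}+\frac{\mu}{2}\|u\|^2
\;\le\; f(x+u)\;\le\;
f(x)+\ip{\nabla f(x)}{u}+\frac{L}{2}\|u\|^2 .
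\end{equation}
Then $f$ is convex, and we write $f\in\FL$. If $\mu>0$, we also write
$f\in\Smu$.
\end{definition}

The Heavy-ball method, started from rest as in~\cite{GFJ14}, is the iteration
\begin{equation}\label{eq:hb}
x_{k+1}=x_k-\alpha g_k+\beta(x_k-x_{k-1}),\qquad x_{-1}=x_0 .
\end{equation}

\emph{In all proofs we translate so that $x^\star=0$ and $f^\star=0$.} With this
normalization,
\begin{equation}\label{eq:basic}
\frac{\mu}{2}\|u\|^2\le f(u)\le\frac{L}{2}\|u\|^2,
\qquad\qquad
2\mu f(x)\le\|\nabla f(x)\|^2\le 2Lf(x).
\end{equation}
The first pair is~\eqref{eq:def} at $x=0$. The second follows by minimizing the
three members of~\eqref{eq:def} over $u$ (its left half is trivial if $\mu=0$).

\section{Convergence of the Heavy-ball method on the class $\FL$}\label{sec:FL}

The convex case rests on one inequality.

\begin{lemma}\label{lem:test}
Let $f\in\FL$ with $x^\star=0$ and $f^\star=0$. For $x,y\in\mathbb{R}^n$,
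$\beta\in[0,1]$ and $g=\nabla f(x)$,
\[
f(x)-\beta f(y)\le\ip{g}{x-\beta y}-\frac{1-\beta}{2L}\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=\beta y+(1-\beta)g/L$. By convexity and $f(g/L)\le\|g\|^2/(2L)$,
\[
f(x)+\ip{g}{z-x}\le f(z)\le\beta f(y)+\frac{1-\beta}{2L}\|g\|^2 .
\]
Substituting $z$ on the left gives the claim.
\end{proof}

The next statement is~\cite[Theorem~1]{GFJ14}. The two cases distinguished there
are the two values of the minimum in~\eqref{eq:cesaro}.

\begin{theorem}\label{thm:FL}
Let $f\in\FL$, $0\le\beta<1$ and $0<\alpha<2(1-\beta)/L$. Then, for every
$T\ge0$, the iterates~\eqref{eq:hb} obey
\begin{equation}\label{eq:cesaro}
f(\overline{x}_T)-f^\star\le
\frac{\|x_0-x^\star\|^2}{2(T+1)}\cdot
\frac{L\beta+(1-\beta)^2/\alpha}{\min\{1-\beta,\;2(1-\beta)-\alpha L\}} .
\end{equation}
\end{theorem}

\begin{proof}
With $r_k=x_k-\beta x_{k-1}$, the iteration reads $r_{k+1}=r_k-\alpha g_k$. By
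Lemma~\ref{lem:test},
\begin{equation}\label{eq:step}
f(x_k)-\beta f(x_{k-1})
\le\ip{g_k}{r_k}-\frac{1-\beta}{2L}\|g_k\|^2
=\frac{\|r_k\|^2-\|r_{k+1}\|^2}{2\alpha}
+\frac{\alpha L-1+\beta}{2L}\|g_k\|^2 .
\end{equation}
By~\eqref{eq:basic}, the last term is at most $\delta f(x_k)$, where
$\delta=\max\{0,\alpha L-1+\beta\}$. Sum over $k=0,\dots,T$ and use $f(x_T)\ge0$
and $r_0=(1-\beta)x_0$:
\[
(1-\beta-\delta)\sum_{k=0}^Tf(x_k)
\le\beta f(x_0)+\frac{\|r_0\|^2}{2\alpha}
\le\frac{\|x_0\|^2}{2}\Bigl(L\beta+\frac{(1-\beta)^2}{\alpha}\Bigr).
\]
The factor $1-\beta-\delta>0$ is the minimum in~\eqref{eq:cesaro}, and the sum
is at least $(T+1)f(\overline{x}_T)$.
\end{proof}

We make two remarks on this proof. First, $r_k$ is a multiple of the auxiliary
sequence of~\cite{GFJ14}, so the telescoping is theirs. What is saved is the
appeal to the cocoercivity theorem~\cite[Theorem~2.1.5]{Nes04} and the balancing
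of its inequalities. The shift by $g/L$ in our test point is familiar from the
proof of that theorem.

Second, when $\alpha L\le1-\beta$, smoothness enters only through the bound
$f(u)\le L\|u\|^2/2$. In that range, \eqref{eq:cesaro} therefore holds for every
convex function with this quadratic upper bound, with $g_k$ any subgradient.
Goujaud, Taylor and Dieuleveut~\cite{GTD22} studied this class and showed that
the Heavy-ball method with time-varying parameters is optimal on it.

\subsection{Time-varying step-sizes and Nesterov's method}

Lemma~\ref{lem:test} also yields the two companion results
\cite[Theorems~2 and~3]{GFJ14}. They are not used later.

Let step $k\ge0$ of~\eqref{eq:hb} use the parameters $\alpha_k=\eta/(k+2)$ and
$\beta_k=k/(k+2)$, where $0<\eta\le1/L$. Then $r_k=(k+1)x_k-kx_{k-1}$ satisfies
$r_{k+1}=r_k-\eta g_k$. The lemma with weight $k/(k+1)$ gives
\[
(k+1)f(x_k)-kf(x_{k-1})\le\ip{g_k}{r_k}-\frac{\|g_k\|^2}{2L}
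\le\frac{\|r_k\|^2-\|r_{k+1}\|^2}{2\eta},
\]
and summation gives $f(x_T)-f^\star\le\|x_0-x^\star\|^2/(2\eta(T+1))$.

Nesterov's method with constant momentum $\beta\in[0,1)$ is
$y_{k+1}=x_k-g_k/L$, $x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k)$, with $y_0=x_0$. Here
$r_k=x_k-\beta y_k$ satisfies $r_{k+1}=r_k-g_k/L$, so the lemma gives
\[
f(x_k)-\beta f(y_k)\le\frac{L}{2}\bigl(\|r_k\|^2-\|r_{k+1}\|^2\bigr)
+\frac{\beta}{2L}\|g_k\|^2 .
\]
By~\eqref{eq:def}, the last term is at most $\beta(f(x_k)-f(y_{k+1}))$. Summation
and convexity give
\[
f(\overline{x}_T)-f^\star\le\frac{1}{T+1}
\Bigl(\frac{\beta}{1-\beta}\bigl(f(x_0)-f^\star\bigr)
+\frac{L(1-\beta)}{2}\|x_0-x^\star\|^2\Bigr).
\]

\section{Convergence of the Heavy-ball method on the class $\Smu$}\label{sec:Smu}

Let $w_k$ divide the segment from $x_{k-1}$ to $x_k$ in the ratio $1:\beta$.
That is,
\[
v_k=\frac{x_k-x_{k-1}}{1+\beta},\qquad w_k=x_{k-1}+v_k=x_k-\beta v_k .
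\]
With $h=(1+\beta)/\alpha$, the iteration~\eqref{eq:hb} becomes
\begin{equation}\label{eq:kick}
g_k=h(\beta v_k-v_{k+1}).
\end{equation}
The following lemma is the definition~\eqref{eq:def} written in these variables.

\begin{lemma}\label{lem:sandwich}
Let $a=h-L/2$, $c=\beta^2(h-\mu/2)$ and $H_k=f(x_k)+h\beta\ip{v_k}{v_{k+1}}$.
Then
\[
f(w_{k+1})+a\|v_{k+1}\|^2\;\le\;H_k\;\le\;f(w_k)+c\|v_k\|^2 .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:def} at $x_k$, with $u=v_{k+1}$ in the upper bound and
$u=-\beta v_k$ in the lower bound, and insert~\eqref{eq:kick}:
\begin{align*}
f(w_{k+1})&\le f(x_k)+h\ip{\beta v_k-v_{k+1}}{v_{k+1}}+\tfrac{L}{2}\|v_{k+1}\|^2
=H_k-a\|v_{k+1}\|^2,\\
f(w_k)&\ge f(x_k)-h\ip{\beta v_k-v_{k+1}}{\beta v_k}+\tfrac{\mu}{2}\|\beta v_k\|^2
=H_k-c\|v_k\|^2.\qedhere
\end{align*}
\end{proof}

Energy is thus dissipated as soon as $c<a$. This is condition~\eqref{eq:new}
below, while~\eqref{eq:old} is the hypothesis of~\cite[Theorem~4]{GFJ14}.

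\begin{theorem}\label{thm:Smu}
Let $f\in\Smu$ and
\begin{equation}\label{eq:new}
0\le\beta<1,\qquad 0<\alpha<\frac{2(1+\beta)(1-\beta^2)}{L-\beta^2\mu}.
\end{equation}
Then there are $q\in[0,1)$ and $C>0$, depending only on $\alpha,\beta,\mu,L$,
such that the iterates~\eqref{eq:hb} obey
\begin{equation}\label{eq:linear}
\frac{\mu}{2}\|x_k-x^\star\|^2\le f(x_k)-f^\star
\le Cq^k\bigl(f(x_0)-f^\star\bigr),\qquad k\ge0 .
\end{equation}
In particular, \eqref{eq:linear} holds with $C=1+\beta$ whenever
\begin{equation}\label{eq:old}
0<\alpha<\frac{2}{L},\qquad
0\le\beta<\frac12\Biggl(\frac{\mu\alpha}{2}
+\sqrt{\frac{\mu^2\alpha^2}{4}+4\Bigl(1-\frac{\alpha L}{2}\Bigr)}\Biggr).
\end{equation}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:new} gives $2(1-\beta^2)h>L-\beta^2\mu\ge(1-\beta^2)\mu$,
so $0\le c<a$. Fix any $m\in(c,a)$, let $\varepsilon=\min\{a-m,\,m-c\}$, and put
\[
E_k=f(w_k)+m\|v_k\|^2,\qquad S_k=\|v_k\|^2+\|v_{k+1}\|^2 .
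\]
Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:diss}
E_{k+1}\le H_k,\qquad \varepsilon S_k\le E_k-E_{k+1}.
\end{equation}
By~\eqref{eq:basic} and~\eqref{eq:kick},
$2\mu f(x_k)\le\|g_k\|^2\le2h^2S_k$. Hence $H_k\le KS_k$ with $K=h^2/\mu+h/2$,
and so $\varepsilon E_{k+1}\le K(E_k-E_{k+1})$. Since $v_0=0$ and $w_0=x_0$,
\[
E_k\le q^kE_0=q^kf(x_0),\qquad q=\frac{K}{K+\varepsilon}<1 .
\]

To return to $x_k$, apply the upper bound in~\eqref{eq:def} at $w_k$ with
$u=\beta v_k$ and with $u=-v_k$, and add with weights $1$ and $\beta$. The linear
terms cancel:
\[
f(x_k)+\beta f(x_{k-1})
\le(1+\beta)\Bigl(f(w_k)+\frac{\beta L}{2}\|v_k\|^2\Bigr)\le CE_k,
\qquad C=(1+\beta)\max\Bigl\{1,\frac{\beta L}{2m}\Bigr\}.
\]
Together with~\eqref{eq:basic}, which also shows that the minimizer is unique,
this proves~\eqref{eq:linear}.

Finally, assume~\eqref{eq:old}. Its bound on $\beta$ is the positive root of
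$p(t)=2t^2-\alpha\mu t+\alpha L-2$, and $p(0)<0\le p(1)$. Thus $\beta<1$ and
$p(\beta)<0$, that is, $\alpha(L-\beta\mu)<2(1-\beta^2)$. This
implies~\eqref{eq:new}, because $L-\beta^2\mu\le(1+\beta)(L-\beta\mu)$. Moreover
$\alpha<2/L$ gives $a>\beta L/2$, so we may take $m\ge\beta L/2$, and then
$C=1+\beta$.
\end{proof}

We close with four comments.

First, the arXiv version of~\cite[Theorem~4]{GFJ14} prints the bound on
$f(x_k)-f^\star$ with $C=1$, although the sequence lemma from which it is derived
has a prefactor. The prefactor cannot be dropped. Take $f(x)=x^2/2$, $L=1$, any
$\mu\in[0.9,1]$, $\alpha=1.5$ and $\beta=0.9$, which satisfy~\eqref{eq:old}. From
$x_0=1$ we get $x_1=-0.5$ and $x_2=-1.1$, so $f(x_2)>f(x_0)$.

In fact, the bound $C\le2$ from Theorem~\ref{thm:Smu} is the best absolute
constant valid throughout~\eqref{eq:old}. For the same $f$ with $\mu=L=1$, that
range is $0<\alpha<2$, $0\le\beta<1$. As $\beta\to1$, each $x_k$ tends to
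$\cos((k+\frac12)\omega)/\cos(\omega/2)$, where $2\cos\omega=2-\alpha$. When
$\omega/\pi$ is irrational, the squares of these limits have supremum
$1/(1-\alpha/4)$, which tends to $2$ as $\alpha\to2$. Such overshoots of the
method are studied in~\cite{DKP18}.

Second, for each $\beta$, the step-size limit in~\eqref{eq:new} is at least as
large as that in~\eqref{eq:old}, and their ratio tends to $1+\beta$ as
$\mu/L\to0$. For $\mu=L$, condition~\eqref{eq:new} is the exact stability range
$\alpha L<2(1+\beta)$. In general we do not claim the largest possible region,
for which see~\cite{PT26}. Like~\cite[Theorem~4]{GFJ14}, our theorem asserts only
that $q<1$. We have not optimized $q$, and better factors for particular tunings
are given in~\cite{GFJ14,Her26}.

Third, \eqref{eq:diss} does not need $\mu>0$, and so it also extends the convex
result. Let $f\in\FL$, $0\le\beta<1$ and $0<\alpha L<2(1+\beta)^2(1-\beta)$,
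which is~\eqref{eq:new} with $\mu=0$. Summing~\eqref{eq:diss} gives
$\sum_k\|g_k\|^2\le2h^2f(x_0)/\varepsilon$. Summing~\eqref{eq:step}, which holds
for every $\alpha>0$, then gives
\[
(1-\beta)(T+1)f(\overline{x}_T)
\le\Bigl(\beta+\frac{\delta h^2}{\varepsilon L}\Bigr)f(x_0)
+\frac{(1-\beta)^2}{2\alpha}\|x_0\|^2 .
\]
The rate $\mathcal{O}(1/T)$ thus persists on a step-size interval $(1+\beta)^2$
times as long as that of Theorem~\ref{thm:FL}.

Fourth, two ingredients of the proof are borrowed. Choosing $m$ strictly between
$c$ and $a$, so that two consecutive steps are dissipated and can be compared
with the energy, follows Sun et al.~\cite{Sun19}. The quantity
$H_k=f(x_k)-\beta\ip{g_k}{v_k}+h\beta^2\|v_k\|^2$ is a damped form of the
classical leapfrog energy, and energies of this shape appear
in~\cite{Orv23,Liu26,Orv26}. Our contribution is the comparison with $f(w_k)$ and
$f(w_{k+1})$ in Lemma~\ref{lem:sandwich}, which leaves no error term to estimate
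and needs no second derivatives.

\section{Conclusions}\label{sec:concl}

Both global convergence results of~\cite{GFJ14} follow from the defining
inequalities of the function class, once these are evaluated at suitable points.
For the Ces\`aro bound the point is
$\beta x_{k-1}+(1-\beta)(x^\star+g_k/L)$. For linear convergence it is
$(x_k+\beta x_{k-1})/(1+\beta)$, which also enlarges the parameter range and
gives the best absolute prefactor on the original one. It would be interesting
to find an equally short argument for the sharp convergence factors.

\end{document}
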